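# A Short Proof of the Resolvability Risk Bound for Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

For regression with a bounded target and noise satisfying Bernstein's moment condition, Huang (2008) bounded the risk of truncated penalized least squares by an index of resolvability. The penalty is required to dominate distortion plus complexity on a bounded countable cover, which may depend symmetrically on the inputs and on an independent copy of them. We prove this theorem from one inequality for a single pair of inputs and an induction on the number of pairs. The multiplier of the complexity, originally the sum of a design term and a noise term, need only be the larger of the two.

# Chapter 1. Introduction

A penalty protects least squares against overfitting when it pays for describing a function close to the fit. The main theorem of Huang's dissertation [7, Theorem 2.4] makes this precise for arbitrary candidate classes, unbounded noise and data-dependent descriptions. The bounds in [7] for $\ell_1$ penalties and subset selection rest on it. We have three objectives.

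1. To give a short, self-contained proof of that theorem, with its constants, in both its traditional and its transductive forms.

2. To show that the noise and the random design need not be controlled by separate empirical processes.

3. To recover its corollary for unbounded covers, and to remove the tail correction there when the noise is conditionally sub-Gaussian.

## 1.1 Problem and Setting

The data $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)$, and the target $f^*(x)=\mathbb E[Y\mid X=x]$ satisfies $|f^*|\le B$. Put $\epsilon_i=Y_i-f^*(X_i)$. Let $\underline X'=(X_i')_{i=1}^n$ be a copy of $\underline X=(X_i)_{i=1}^n$ that is independent of the data. For a function $f$, write
$$
S(f)=\sum_{i=1}^n\big[(Y_i-f(X_i))^2-\epsilon_i^2\big],
\qquad
Q(f)=\sum_{i=1}^n\big(f(X_i')-f^*(X_i')\big)^2=n\|f-f^*\|^2_{\underline X'}
$$
for its excess training error and its error on the new inputs. The norm $\|\cdot\|$ is the $L_2$ norm for the law of $X$.

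An approximate penalized least squares estimator over a class $\mathcal F$, with optimization accuracy $A_f\ge0$, is any $\hat f\in\mathcal F$ such that
$$
S(\hat f)+\mathrm{pen}_n(\hat f)\le S(f)+\mathrm{pen}_n(f)+nA_f
\qquad\text{for all } f\in\mathcal F. \tag{1.1}
$$
Both $\mathrm{pen}_n(f)$ and $A_f$ may depend on the data. The final fit is $T\hat f$, where $T$ clips values to $[-B',B']$ for a positive level $B'\ge B$. Its risk is $\mathbb E\|T\hat f-f^*\|^2_{\underline X'}$.

In the transductive setting the penalty and the estimator may use $\underline X'$. In the traditional setting they do not, and the risk equals $\mathbb E\|T\hat f-f^*\|^2$.

## 1.2 The Condition on the Penalty

Fix $\delta_1,\delta_2>0$ and $\delta_3\ge0$, and set
$$
b=\frac1{1+\delta_2},\qquad a=\frac{b}{1+\delta_1},\qquad c=(1+\delta_1)(1+\delta_2)(1+\delta_3).
$$
Thus $0<a<b<1$. A cover is a countable family $\tilde{\mathcal F}$ of representors $\tilde f$ with complexities $L(\tilde f)$. Following [7], define the distortion
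$$
\Delta_n(f,\tilde f)=\big[S(\tilde f)-aQ(\tilde f)\big]-\big[S(f)-Q(Tf)/c\big]
$$
and, for a multiplier $\gamma>0$, the least distortion plus complexity
$$
R_n(f)=\inf_{\tilde f\in\tilde{\mathcal F}}\big\{\Delta_n(f,\tilde f)+\gamma L(\tilde f)\big\}. \tag{1.2}
$$
Under the assumptions of Section 2.1, Theorem 2.3 says that a penalty dominating $R_n$ gives the exact minimizer a risk of at most $c$ times the index of resolvability
$$
\inf_{f\in\mathcal F}\big\{\|f-f^*\|^2+\mathbb E\,\mathrm{pen}_n(f)/n\big\}.
$$

## 1.3 Summary of the Analysis and Earlier Work

With $g=\tilde f-f^*$, each term of $S(\tilde f)$ has the form $g^2-2\epsilon g$. The proof in [7] treats these two parts as separate processes indexed by the cover. The first is symmetrized with random signs and offset by an empirical variance (Lemma 8.1 there). The second has a maximal inequality of its own (Lemma 8.2). The empirical variance is then eliminated, and the two bounds are combined by tuning five auxiliary constants (displays (2.15)–(2.21)).

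We know of no shorter earlier proof of the full statement. Klusowski and Barron [9] use the same method of covers, with the same $\gamma$, for ridge function combinations. The offset Rademacher analysis of Liang, Rakhlin and Sridharan [11] also separates a quadratic process from a noise process.

For nonnegative bounded losses there is a more direct tradition. It starts from the exchange of training and test points of Vapnik and Chervonenkis [13]. Audibert [1] and Catoni [4] average exponential moments against priors that are invariant under such exchanges. Closest to our argument are Steinke and Zakynthinou [12] and Hellström and Durisi [6, Theorem 1], who use a two-point exponential inequality with unequal weights on test and training losses in $[0,1]$. Grünwald, Steinke and Zakynthinou [5] obtain fast rates in this framework under a Bernstein condition on the excess loss, again for bounded losses. These results do not apply to $g^2-2\epsilon g$, which is unbounded and takes both signs.

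The observation behind our proof is that the cover depends only on the inputs, so the noise can be integrated out first, inside the exponential. Doing so replaces $g^2-2\epsilon g$ by $bg^2$, which is nonnegative and bounded. The gap between $1$ and $b$ pays for the noise. The gap between $b$ and $a$ then pays for exchanging one training input with its copy, and the pairs can be removed one at a time until only Kraft's inequality is left. This dispenses with the two maximal inequalities, the empirical variance and the step that combines them.

The individual tools are not new. Bernstein's bound on the moment generating function and the bound on $\cosh$ both occur in [7]. Summing exponentials against Kraft weights goes back to Barron and Cover [3] and Barron [2], and taking the expected logarithm of such a sum goes back to Li [10]. What we contribute is the reduction of the whole theorem to Lemma 2.1.

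## 1.4 Layout

Chapter 2 contains the complete proof and uses no outside result. Chapter 3, which that proof does not need, treats unbounded covers and one example. We do not revisit the greedy algorithms, the refined $\ell_1$ bounds or the subset selection bounds of [7].

# Chapter 2. The General Risk Bound

## 2.1 Assumptions and Constants

We work in the setting of Section 1.1 with two assumptions.

**Assumption (M) (Moments).** There are $\sigma,h\ge0$ such that, for every $x$, the conditional law of $\epsilon=Y-f^*(X)$ has mean zero and
$$
\mathbb E\big[|\epsilon|^k\mid X=x\big]\le \tfrac12\,\sigma^2\,k!\,h^{k-2},\qquad k=2,3,\dots
$$

**Assumption (S) (Symmetry and complexity).** The cover $\tilde{\mathcal F}$ is a nonempty countable family of functions, with repeats allowed. The cover and its complexities may depend on $(\underline X,\underline X')$, but not otherwise on the data. Both are unchanged when any $X_i$ is exchanged with $X_i'$, and
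$$
\sum_{\tilde f\in\tilde{\mathcal F}}e^{-L(\tilde f)}\le1 .
$$

These follow from the assumptions of the same names in [7]. As usual, the estimator and some listing of the cover with its complexities are taken to be measurable. The expectations of penalties and adjustments are taken to exist in $(-\infty,\infty]$.

Throughout this chapter the representors satisfy $|\tilde f|\le B'$, so that $|\tilde f-f^*|\le K$ with $K=B+B'$. The multiplier is any
$$
\gamma\ge\max\{\gamma_{\rm design},\gamma_{\rm noise}\}, \tag{2.1}
$$
where
$$
\gamma_{\rm design}=\frac{(a+b)^2K^2}{4(b-a)}=\frac{1+\delta_1/4+1/\delta_1}{(1+\delta_1)(1+\delta_2)}\,K^2,
$$
$$
\gamma_{\rm noise}=\frac{2\sigma^2}{1-b}+2Kh=2\Big(1+\frac1{\delta_2}\Big)\sigma^2+2Kh .
$$

## 2.2 An Inequality for One Pair of Inputs

For a function $g$, the exponential moment contributed by one observation and one new input is
$$
m_g(x,x')=\mathbb E\left[\exp\left\{\frac{a\,g^2(x')-g^2(x)+2\epsilon\, g(x)}{\gamma}\right\}\;\middle|\;X=x\right].
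$$

**Lemma 2.1** *Assume (M) and (2.1). If $|g|\le K$, then for all $x,x'$,*
$$
m_g(x,x')+m_g(x',x)\le2 .
$$

**Proof:** Put $u=g^2(x)/\gamma$ and $v=g^2(x')/\gamma$. If $\sigma>0$, then $\gamma\ge\gamma_{\rm noise}>2Kh$, and expanding the exponential and using (M) gives
$$
\mathbb E\big[e^{2\epsilon g(x)/\gamma}\mid X=x\big]
\le1+\frac{2\sigma^2u}{\gamma}\sum_{j\ge0}\Big(\frac{2Kh}{\gamma}\Big)^j
=1+\frac{2\sigma^2u}{\gamma-2Kh}\le e^{(1-b)u}.
$$
If $\sigma=0$, then $\epsilon=0$ and the final bound is immediate. Hence $m_g(x,x')\le e^{av-bu}$, and likewise $m_g(x',x)\le e^{au-bv}$.

Since $u,v\in[0,K^2/\gamma]$, we have $(u-v)^2\le(u+v)K^2/\gamma$. With $\cosh t\le e^{t^2/2}$ and $\gamma\ge\gamma_{\rm design}$, this gives
$$
\begin{aligned}
\frac{e^{av-bu}+e^{au-bv}}2
&=e^{-(b-a)(u+v)/2}\cosh\frac{(a+b)(u-v)}2\\
&\le\exp\left\{\frac{u+v}2\left[\frac{(a+b)^2K^2}{4\gamma}-(b-a)\right]\right\}\le1 .
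\end{aligned}\tag{2.2}
$$
∎

## 2.3 Data-Dependent Countable Covers

The only random quantity that we need to control is the reweighted Kraft sum
$$
W=\sum_{\tilde f\in\tilde{\mathcal F}}e^{-L(\tilde f)}\exp\left\{\frac{aQ(\tilde f)-S(\tilde f)}\gamma\right\}.
$$

**Lemma 2.2** *Assume (M), (S) and (2.1), with representors bounded by $B'$. Then $\mathbb EW\le1$.*

**Proof:** For $0\le k\le n$, let
$$
W_k=\sum_{\tilde f\in\tilde{\mathcal F}}e^{-L(\tilde f)}\prod_{i=1}^k m_{\tilde f-f^*}(X_i,X_i').
$$
Given $(\underline X,\underline X')$, the cover is fixed and the $\epsilon_i$ are independent, so $\mathbb EW=\mathbb EW_n$.

For $k\ge1$, let $W_k'$ be $W_k$ evaluated with $X_k$ and $X_k'$ exchanged. It has the same law as $W_k$. By (S), the exchange alters only the $k$th factor of each product, so Lemma 2.1 gives $W_k+W_k'\le2W_{k-1}$. Therefore $\mathbb EW_k\le\mathbb EW_{k-1}$. Finally, $W_0\le1$ by Kraft's inequality. ∎

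## 2.4 Resolvability Bound for Arbitrary $\mathcal F$

Let $\mathbb E'$ denote integration over $\underline X'$ with the data held fixed. Let $\mathrm{Adjust}_n$ be a random variable that does not depend on $f$.

**Theorem 2.3** *In the setting of Section 1.1, assume (M), (S) and (2.1), with representors bounded by $B'$. Let $\hat f$ satisfy (1.1), and suppose that one of the following holds.*

*(i) $\mathrm{pen}_n(f)+\mathrm{Adjust}_n\ge R_n(f)$ for all $f\in\mathcal F$.*

*(ii) $\mathrm{pen}_n(f)+\mathrm{Adjust}_n\ge\mathbb E'R_n(f)$ for all $f\in\mathcal F$, and $\hat f$ does not depend on $\underline X'$.*

*Then, with $\mathrm{adjust}=\mathbb E\,\mathrm{Adjust}_n$,*
$$
\mathbb E\|T\hat f-f^*\|^2_{\underline X'}\le
c\inf_{f\in\mathcal F}\left\{\|f-f^*\|^2+\mathbb E\left[\frac{\mathrm{pen}_n(f)}n+A_f\right]+\frac{\mathrm{adjust}}n\right\}. \tag{2.3}
$$

**Remark:** Theorem 2.4 of [7] is the case $\gamma=\gamma_{\rm design}+\gamma_{\rm noise}$. Condition (i) serves both the traditional and the transductive setting. Condition (ii) is the averaged requirement that [7, Sections 1.5 and 2.4] offers for the traditional setting.

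**Proof:** No term of $W$ exceeds $W$, so $S(\tilde f)-aQ(\tilde f)+\gamma L(\tilde f)\ge-\gamma\log W$ for every $\tilde f$. By (1.2) and $\log W\le W-1$, it follows that
$$
Q(Tf)/c\le S(f)+R_n(f)+\gamma(W-1)\qquad\text{for all }f\in\mathcal F. \tag{2.4}
$$
Fix any $f$ for which the expression in braces in (2.3) is finite. Under (i), apply (2.4) at $\hat f$ and then use (1.1) to obtain
$$
Q(T\hat f)/c\le S(f)+\mathrm{pen}_n(f)+nA_f+\mathrm{Adjust}_n+\gamma(W-1). \tag{2.5}
$$
Take expectations. Since $\mathbb ES(f)=n\|f-f^*\|^2$ and $\mathbb EW\le1$, this proves (2.3).

Under (ii), apply $\mathbb E'$ to (2.4) before substituting $\hat f$. This gives (2.5) with $n\|T\hat f-f^*\|^2$ in place of $Q(T\hat f)$ and $\mathbb E'W$ in place of $W$. Because $\hat f$ does not depend on $\underline X'$, neither replacement changes the expectation. ∎

**Remarks:**

1. The proof is unchanged if candidates and representors carry a model index, or if the comparator $f$ in (1.1) ranges over a different class from $\hat f$. This is the variant in [7, Corollary 5.1].

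2. The averaged requirement cannot be extended to estimators that see $\underline X'$. Let $X$ be uniform on $[0,1]$, $Y=0$ and $B'=1$. Let $\mathcal F$ consist of the indicators of finite sets, and take the cover $\{0\}$ with $L=0$. Then $\mathbb E'R_n(f)=-S(f)\le0$, so the zero penalty qualifies, and with $A_f=\mathrm{Adjust}_n=0$ the right side of (2.3) vanishes. Yet the indicator of $\{X_1',\dots,X_n'\}$ is almost surely a least squares fit, and its risk is $1$.

# Chapter 3. Unbounded Covers and an Example

Covers made of linear combinations are usually unbounded. In this chapter $\delta_3>0$, the cover satisfies (S) with no bound on its members, and $\hat f$ satisfies (1.1). The penalty requirement is the one called rectifiable in [7]: for all $f\in\mathcal F$,
$$
S(f)+\mathrm{pen}_n(f)+\mathrm{Adjust}_n\ge
\inf_{\tilde f\in\tilde{\mathcal F}}\left\{S(\tilde f)+\gamma L(\tilde f)+\frac{an}{\delta_3}\|f-\tilde f\|^2_{\underline X'}\right\}. \tag{3.1}
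$$
Since $T$ is a contraction, $c=(1+\delta_3)/a$ and $(s+t)^2\le(1+\delta_3)s^2+(1+1/\delta_3)t^2$, we have
$$
Q(Tf)/c\le aQ(T\tilde f)+\frac{an}{\delta_3}\|f-\tilde f\|^2_{\underline X'}. \tag{3.2}
$$

## 3.1 Bernstein Noise

The first corollary contains Corollary 2.6 of [7].

**Corollary 3.1** *Assume (M), (S), (2.1) and (3.1). Then (2.3) holds with $\mathrm{adjust}=\mathbb E\,\mathrm{Adjust}_n+\mathrm{tail}$, where $\mathrm{tail}=n\,\mathbb E(|Y|-B')_+^2$. For any $\nu>0$,*
$$
\mathrm{tail}\le
\begin{cases}
\nu^2\,\mathbb Ee^{|\epsilon|/\nu}&\text{if }B'\ge B+\nu\log n,\\
\nu\,\mathbb Ee^{\epsilon^2/\nu}&\text{if }B'\ge B+\sqrt{\nu\log n},\\
0&\text{if }|\epsilon|\le B'-B.
\end{cases}
$$

**Proof:** For real $y$ and $z$, either $Tz$ lies between $z$ and $y$, or $Tz=Ty$. Hence $(y-Tz)^2\le(y-z)^2+(|y|-B')_+^2$, and so
$$
S(T\tilde f)\le S(\tilde f)+\sum_{i=1}^n(|Y_i|-B')_+^2 .
$$
Add the last sum to $\mathrm{Adjust}_n$. By (3.1) and (3.2), condition (i) of Theorem 2.3 then holds for the bounded representors $T\tilde f$ with complexities $L(\tilde f)$.

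For the bounds on the tail, put $r=B'-B$, so that $(|Y|-B')_+\le(|\epsilon|-r)_+$. The inequalities $t_+^2\le e^t$ and $t_+\le e^t$ give
$$
(|\epsilon|-r)_+^2\le\nu^2e^{(|\epsilon|-r)/\nu},
\qquad
(|\epsilon|-r)_+^2\le(\epsilon^2-r^2)_+\le\nu\, e^{(\epsilon^2-r^2)/\nu}.
$$
Taking expectations proves the first two cases, and the third is immediate. ∎

## 3.2 Conditionally Sub-Gaussian Noise

In the first two cases of Corollary 3.1 the level $B'$, and with it $\gamma$, grows with $n$. For conditionally sub-Gaussian errors, integrating the noise first shows that this growth is unnecessary.

**Corollary 3.2** *In place of (M), assume $\mathbb E[e^{s\epsilon}\mid X=x]\le e^{\sigma^2s^2/2}$ for all real $s$ and all $x$. Assume (S) and (3.1), with*
$$
\gamma\ge\max\{\gamma_{\rm design},\,2(1+1/\delta_2)\sigma^2\}.
$$
*Then (2.3) holds with $\mathrm{adjust}=\mathbb E\,\mathrm{Adjust}_n$, at any positive truncation level $B'\ge B$.*

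**Proof:** Let $g=\tilde f-f^*$ and $\bar g=T\tilde f-f^*$, so that $|\bar g|\le\min\{|g|,K\}$. Redefine $m_g$ with $\bar g^2(x')$ in place of $g^2(x')$, and redefine $W$ with $Q(T\tilde f)$ in place of $Q(\tilde f)$. Since $2\sigma^2/\gamma\le1-b$,
$$
m_g(x,x')\le e^{[a\bar g^2(x')-bg^2(x)]/\gamma}\le e^{[a\bar g^2(x')-b\bar g^2(x)]/\gamma}.
$$
Thus (2.2), applied to $\bar g$, gives $m_g(x,x')+m_g(x',x)\le2$, and the induction of Lemma 2.2 gives $\mathbb EW\le1$.

By (3.2), the right side of (3.1) is at least $Q(Tf)/c-\gamma\log W$. Using this at $\hat f$, together with (1.1), yields (2.5). Taking expectations yields (2.3). ∎

## 3.3 Example: The $\ell_1$ Penalty for a Finite Library

To show the bound in use, we recall the simplest verification of (3.1). It is taken from [7, Section 4.2] and rests on the sampling argument associated with Maurey and with Jones [8].

Let $\mathcal H$ be a library of $M$ functions bounded by $1$, containing $0$ and closed under change of sign, and let $\mathcal F$ be its span. For $f\in\mathcal F$, choose a representation $f=\sum_{\phi\in\mathcal H}\beta_\phi\phi$ with $\beta_\phi\ge0$ that minimizes $\sum_\phi\beta_\phi$, and call the minimum $V(f)$. Set $\delta_3=a$ and $\eta=\sqrt{\gamma\log(2M)/(2n)}$. The representors are the sums $\tilde f=\eta(\phi_1+\dots+\phi_m)$ with $m\ge1$ and $\phi_j\in\mathcal H$. Their complexities $m\log(2M)$ satisfy (S).

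Given $f$, take $m=\lfloor V(f)/\eta\rfloor+1$. Draw the $\phi_j$ independently, choosing $\phi$ with probability $\beta_\phi/(m\eta)$ and giving the remaining probability to $0$. At each point, $\tilde f$ has mean $f$ and variance at most $\eta V(f)$. The expression in braces in (3.1) therefore has average at most
$$
S(f)+2n\eta V(f)+\gamma\Big(\frac{V(f)}\eta+1\Big)\log(2M)
=S(f)+4n\eta V(f)+\gamma\log(2M).
$$
So (3.1) holds for $\mathrm{pen}_n(f)=n\lambda V(f)$ and $\mathrm{Adjust}_n=\gamma\log(2M)$, whenever $\lambda\ge2\sqrt{2\gamma\log(2M)/n}$. With noise and multiplier as in Corollary 3.2, the exact $\ell_1$ penalized estimator satisfies
$$
\mathbb E\|T\hat f-f^*\|^2\le c\inf_{f\in\mathcal F}\left\{\|f-f^*\|^2+\lambda V(f)+\frac{\gamma\log(2M)}n\right\},
$$
where $B'$ and $\gamma$ may be chosen independently of $n$.
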